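# The Fastest Rate of Convergence from Convex Surrogate Risk Minimizers to the Bayes Optimal Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers are usually trained by minimizing a convex surrogate of the 0-1 loss. Zhang, Liu and Tao proposed to accelerate convergence to the Bayes optimal classifier by letting the surrogate depend on the data, and asked for the fastest rate that any surrogate can achieve. We answer this question, with the exact constant, for linear classification with Gaussian features and a monotone link. With $n$ examples in dimension $d$, where $d\to\infty$ and $d\le n^{1-\gamma}$, the smallest squared angle to the Bayes classifier over *all* convex margin losses and ridge penalties is $\big((d-\log n)_++o(d)\big)/(n\mathcal I)$. Here $\mathcal I$ is an explicit functional of the link, and the loss may be chosen after seeing both the sample and the truth. There is a phase transition at $d=\log n$. Below it, every sufficiently accurate linear classifier minimizes some convex surrogate risk. Above it, modifying the loss cannot improve the order $d/n$. For $d\gg\log n$, a loss computed from the sample attains the optimum. We also find the exact optimum over unregularized convex losses when $d$ is proportional to $n$.

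## I. Introduction

Minimizing the empirical 0-1 risk is computationally hard, so support vector machines, logistic regression and boosting minimize convex surrogates. Their losses are all Bayes-risk consistent [2]. Consistency, however, does not tell us which loss makes the best use of a finite sample.

Zhang, Liu and Tao [1] compared losses through upper bounds on the excess risk. They also proposed a modified hinge loss whose shape changes with the sample size, in the hope of a faster rate. They left open the problem of finding the fastest rate achievable by any surrogate. Once the loss may depend on the data, a solution needs a lower bound that holds on a single sample for all losses at once.

We prove such a bound and show that it is attained. In our model $X\sim N(0,I_d)$ and the label depends on $\theta\cdot X$, so the Bayes classifier is linear. Let $\sigma_n$ be the infimum of $\tan\angle(w,\theta)$ over all $w$ that minimize some convex, Bayes-risk consistent, possibly ridge-penalized empirical risk. Our main result, Theorem 1, is

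$$
\sigma_n^2=\frac{(d-\log n)_++o_P(d)}{n\,\mathcal I}.
$$

We call $\mathcal I$ the *convex information*. The formula says that complete freedom to fit a convex loss to the sample is worth $\log n$ dimensions.

For example, suppose that the labels are flipped independently with probability $\varepsilon<1/2$, and fix $\gamma\in(0,1)$. If $(1+\gamma)\log n\le d\le n^{1-\gamma}$, the smallest excess risk of any convex surrogate risk minimizer is

$$
(1+o_P(1))\sqrt{\frac{\varepsilon\,(d-\log n)}{2\pi(1-\varepsilon)\,n}}.
$$

If instead $d\le(1-\gamma)\log n$, a convex loss computed from the sample achieves $O_P(d\log n/n)$. So the acceleration sought in [1] does occur, and it stops abruptly at $d=\log n$.

**Advantages and Disadvantages.** Our results concern the actual risk of the minimizers. The lower bounds need no smoothness or growth condition on the loss, and they cover every method of tuning or learning it. On the other hand, we treat only Gaussian features, linear classifiers and convex margin losses. Dimensions with $d=n^{1-o(1)}$ and $d=o(n)$ are not covered. The losses that give acceleration below the threshold are built from a good preliminary classifier, so they offer no computational shortcut.

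**Organization.** Section II gives the model, earlier work and the tools we cite. Section III proves the main theorem and its counterpart in proportional dimension. Section IV works out examples and constructs data-dependent losses on both sides of the threshold. Section V concludes.

## II. Preliminaries

### A. Notation

Let $X\sim N(0,I_d)$, $Y\in\{-1,1\}$ and $\mathbb P(Y=1\mid X)=\eta(\theta\cdot X)$, where $|\theta|=1$ and $2\le d<n$. The link $\eta:\mathbb R\to(0,1)$ is fixed and nondecreasing, and $\eta(z)-1/2$ has the sign of $z$ for $z\ne0$. Write $\Phi$ for the standard normal distribution function. The margin $M=Y\theta\cdot X$ has density

$$
p(z)=\big(\eta(z)+1-\eta(-z)\big)\Phi'(z),
$$

which is positive, bounded and of bounded variation. We have $\mathbb EM^2=1$ and $\mu:=\mathbb EM>0$. Let $F$ be the distribution function of $M$ and let $Q=F^{-1}$. Let $p_\sigma$ be the density of $M+\sigma g$, where $g$ is an independent standard normal variable.

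We assume throughout that

$$
p(z)\le C F(z)\log\big(e/F(z)\big)\qquad(z\le0).\tag{1}
$$

This holds for logistic and probit links, and for links bounded away from 0 and 1. Put $\bar u=\min(u,1-u)$. Condition (1), the monotonicity of $\eta$ and Gaussian tail bounds give

$$
c\,\bar u\le p(Q(u))\le C\,\bar u\log(e/\bar u)\qquad(0<u<1).\tag{2}
$$

Given $n$ independent examples, let $U$ be the matrix with rows $U_i=Y_iX_i=M_i\theta+G_i$, where $G_i\in\theta^\perp\cong\mathbb R^{d-1}$. We relabel the examples so that $M_1<\dots<M_n$. The matrix $G$ with rows $G_i$ is standard Gaussian and independent of $\mathbf M=(M_i)$. For $v\perp\theta$, the margins of $\theta+v$ form the vector

$$
W=\mathbf M+Gv.
$$

For a rank $k$, put $\bar k=\min(k,n-k)$. The *profile* of $y\in\mathbb R^n$ is the function $u\mapsto y_{\lceil nu\rceil}$ in $L^2[0,1]$. The norm and inner product of that space are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a nonincreasing $a\in\mathbb R^n$, put

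$$
\delta_k=a_k-a_{k+1},\qquad L_a(y)=\sum_k a_ky_{(k)},
$$

where $y_{(1)}\le\dots\le y_{(n)}$. Since $L_a(y)$ is the minimum of $\psi\cdot y$ over rearrangements $\psi$ of $a$, it is concave in $y$.

Logarithms are natural. Constants $c,C$ may depend on $\eta$ and on a fixed $\gamma\in(0,1)$. "With high probability" means with probability tending to one. Error terms $o(\cdot)$ are uniform over the vectors being quantified.

### B. Optimality and Bayes-risk Consistency

The Bayes classifier is $\operatorname{sgn}(\theta\cdot x)$, with risk $R^*=F(0)$. The 0-1 risk $R(w)$ of $\operatorname{sgn}(w\cdot x)$ increases with $\angle(w,\theta)$. Put $\sigma(w)=\tan\angle(w,\theta)$ if this angle is acute, and $\sigma(w)=\infty$ otherwise. In the acute case $R(w)=\mathbb P(M+\sigma(w)g<0)$, so

$$
R(w)-R^*=\int_0^\infty\big(p(z)-p(-z)\big)\,\Phi\big(-z/\sigma(w)\big)\,dz.\tag{3}
$$

It therefore suffices to study $\sigma(w)$.

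A convex loss $\phi:\mathbb R\to[0,\infty)$ is Bayes-risk consistent exactly when $\phi'(0)$ exists and is negative [2]. We call such a loss *admissible*. Let $\mathcal W_n$ be the set of all $w$ that minimize

$$
\frac1n\sum_{i=1}^n\phi(w\cdot U_i)+\lambda|w|^2\tag{4}
$$

for some admissible $\phi$ and some $\lambda\ge0$. Put $\sigma_n=\inf_{w\in\mathcal W_n}\sigma(w)$.

### C. Optimal Losses in Surrogate Risk Optimization

The conversion of surrogate excess risk into 0-1 excess risk is well understood [2], [3]. As noted in [3], [4], it does not by itself rank the losses, because the surrogate excess risk also depends on the loss.

Two lines of work are closest to ours. For linear regression in fixed dimension, Feng, Kao, Xu and Samworth [5] identify the best convex loss through a monotone projection of the score, and attain its variance with an estimated loss. Our $\mathcal I$ is the classification analogue of their antitonic information, and that idea is theirs.

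In proportional dimension, Taheri, Pedarsani and Thrampoulidis [6], following [7], give a Fisher-information lower bound for each fixed convex classification loss. Their bound is attained when a certain explicit loss happens to be convex. The optimality statements in [5]–[7] compare with losses fixed in advance. To our knowledge, neither a sharp bound for arbitrary data-dependent losses nor the transition at $d=\log n$ was known.

The functional $L_a$ comes from Jaeckel's rank regression [8]. The logarithm has the same geometric origin as the threshold at which the convex hull of a random walk absorbs the origin [9], [10].

Besides Gaussian concentration and elementary facts about order statistics, we use three published results.

**Fact 1** (Gordon [11], in the form given in [12]). *Let $S,T$ be compact and $f$ continuous. Let the matrix $A$ and the vectors $g,h$ be independent and standard Gaussian. For every $t$,*

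$$
\mathbb P\Big(\min_{x\in S}\max_{y\in T}\{x^\top Ay+f(x,y)\}<t\Big)\le2\,\mathbb P\Big(\min_{x\in S}\max_{y\in T}\{|y|\,g\cdot x+|x|\,h\cdot y+f(x,y)\}\le t\Big).
$$

We apply this to $G$ or $G^\top$, conditionally on $\mathbf M$. In these applications $g\in\mathbb R^n$ and $h\in\mathbb R^{d-1}$, and we call the min-max on the right the *auxiliary value*.

**Fact 2** ([13]). *If $\Pi$ projects onto the cone of nonincreasing vectors in $\mathbb R^k$, then $\mathbb E|\Pi g|^2=\sum_{j\le k}1/j$. For nonnegative nonincreasing vectors, the expectation is half as large.*

In particular, for $K<n/2$, the projection onto

$$
\mathcal C_K=\{u\in\mathbb R^n:\ u\text{ is nonincreasing and }u_k=0\text{ for }K<k\le n-K\}
$$

satisfies $|\Pi g|=\sqrt{\log K}+O_P(1)$.

**Fact 3** (relative Vapnik–Chervonenkis inequality, see [14]). *With high probability, every intersection $A$ of three open or closed halfspaces of $\mathbb R^d$ contains a number $N_A$ of the $U_i$ that satisfies*

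$$
|N_A-n\mathbb P(YX\in A)|\le C\big(\sqrt{N_A\,d\log n}+d\log n\big).
$$

## III. The Fastest Rate of Convergence to the Bayes Optimal Classifier

### A. Intuition of the Proposed Method

A minimizer of (4) with $\lambda=0$ satisfies $\sum_i\psi_iU_i=0$, where $\psi_i=-\phi'(w\cdot U_i)$. Convexity says only that these weights decrease with the margin. Choosing a loss thus amounts to choosing a nonincreasing vector $a$ of weights for the ranks. Linearizing the equation gives

$$
v\approx \frac{G^\top a}{n\tau(a)},
$$

where $\tau(a)$ is the average curvature of the loss. For the best fixed $a$, this gives $|v|^2\approx d/(n\mathcal I)$.

The weights of the extreme ranks hardly affect $\tau(a)$, so they can be adapted to the sample to cancel part of $G^\top a$. By Fact 2 they act like $\log n$ free parameters, which leaves $d-\log n$ dimensions of error. The main work is to make the linearization uniform over all nonincreasing $a$, however steep.

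### B. Convex Information and the Main Theorem

**Definition 1.** The *convex information* is

$$
\mathcal I=\sup\left\{\frac{(\mathbb E\chi'(M))^2}{\mathbb E\chi(M)^2}:\ \chi\ne0\text{ Lipschitz and nonincreasing},\ \mathbb E[M\chi(M)]=0\right\}.\tag{5}
$$

Here $\chi$ plays the role of $-\phi'$. The constraint expresses stationarity in the direction $\theta$.

**Lemma 1.** *For nonincreasing $\alpha\in L^2[0,1]$ and $0<\epsilon\le1/2$,*

$$
\int_{\bar u\le\epsilon}\bar u\log(e/\bar u)\,d(-\alpha)(u)\le C\epsilon^{1/3}\|\alpha\|.\tag{6}
$$

*Moreover $0<\mathcal I<\infty$, and every Lipschitz nonincreasing $\chi$ satisfies*

$$
-\mathbb E\chi'(M)+\mathbb E[M\chi(M)]\le\sqrt{\mathcal I\,\mathbb E\chi(M)^2}+C\big(\mathbb E[M\chi(M)]\big)_-.\tag{7}
$$

*Proof.* Monotonicity gives $|\alpha(u)|\le\|\alpha\|/\sqrt{\bar u}$. Hence the range $2^{-j-1}<\bar u\le2^{-j}$ contributes at most $Cj2^{-j/2}\|\alpha\|$ to the integral, which proves (6). Taking $\alpha=\chi\circ Q$ and using (2) gives $\mathcal I<\infty$. The choice $\chi(z)=1-\mu z$ gives $\mathcal I>0$.

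Let $s=\mathbb E[M\chi(M)]$. If $s\ge0$, apply (5) to $\chi(z)-sz$, whose second moment is $\mathbb E\chi(M)^2-s^2$. If $s<0$, apply (5) to $\chi-s/\mu$. Both cases give (7). ∎

The next lemma turns weights into losses. Let $\mathcal H=\{w:w\cdot\sum_iU_i=1\}$.

**Lemma 2.** *The following hold almost surely.*

*(i) Let $z=Uw$ satisfy $\sum_iz_i>0$. Suppose that $U^\top\psi=0$, that $\psi_i>\psi_j$ whenever $z_i<z_j$, and that $\psi_i$ is the same for all $i$ with $z_i=0$. Then $w$ is the unique minimizer of (4) for $\lambda=0$ and some strictly convex admissible loss.*

*(ii) For every strictly decreasing $a$, the maximizers of $L_a(Uw)$ on $\mathcal H$ form a nonempty compact convex set. Each of its extreme points satisfies the hypotheses of (i) for some $\psi$.*

*Proof.* (i) Join the points $(z_i,\psi_i)$ in order by segments, using vertical segments at ties. Continue with slope $-1$ at both ends. This is the graph of $-\partial\phi$ for a strictly convex coercive $\phi$, which we shift to be nonnegative. It is differentiable at 0. Also

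$$
0=\sum_i\psi_iz_i<-\phi'(0)\sum_iz_i,
$$

so $\phi'(0)<0$. The equation $U^\top\psi=0$ is the optimality condition for (4). Uniqueness holds because $U$ has rank $d$.

(ii) On $\mathcal H$ the mean margin is fixed, and $L_a(Uw)\to-\infty$ as the range of the margins grows. This gives the first assertion.

At a maximizer, $U^\top(\psi+s\mathbf 1)=0$ for some scalar $s$ and some convex combination $\psi$ of rearrangements of $a$ ordered oppositely to $Uw$. The weights $\psi+s\mathbf 1$ have the required strict monotonicity.

At an extreme point, the active ties $(U_i-U_j)\cdot w=0$ have rank $d-1$. Otherwise $L_a(Uw)$ would be affine, hence constant, on a segment of $\mathcal H$ centered at $w$. If in addition some margin vanished, then $d$ combinations of the $U_i$ with linearly independent coefficient vectors would all be orthogonal to $w$. There are finitely many such choices, and each has probability zero because $U$ has a density. So no margin vanishes. ∎

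For the rest of this subsection, assume $d\le n^{1-\gamma}$ and put

$$
\sigma_0=n^{-\gamma/4},\qquad\rho=n^{-\gamma/80}.
$$

Let $\pi$ be any permutation that sorts $W$ increasingly, and define $a^\pi$ by $a^\pi_{\pi(k)}=a_k$. Put $\tau_k=p_{|v|}(W_{(k)})$ if $v\ne0$ and $\bar k>d/\rho$, and $\tau_k=0$ otherwise.

**Lemma 3.** *There is an integer $k_0\le dn^{-\gamma/5}$ such that, with high probability, the following hold for all $|v|\le\sigma_0$ and all such $\pi$.*

*(i) We have $\max_k|F(W_{(k)})-k/n|\le\rho$ and $\tau_k\le C(\bar k/n)\log(en/\bar k)$. The profile of $(W_{(k)})$ is $Q+o(1)$ in $L^2$.*

*(ii) For every nonincreasing $a$,*

$$
G^\top a^\pi=G^\top x-n\Big(\sum_k\delta_k\tau_k\Big)v+r,\qquad|r|\le\rho^{1/4}\sqrt d\,|a|.\tag{8}
$$

*Here $x$ differs from $a$ in at most $4k_0$ coordinates and $|x-a^\pi|\le\rho^{1/4}|a|$. If $\delta_k=0$ whenever $\bar k\le k_0$, then $x=a$.*

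*Proof.* **Step 1: a good event.** Put $\omega=n^{-\gamma/8}$. Let $G_I$ be the submatrix with rows in $I$. Gaussian concentration and union bounds show that, with high probability,

- $\|G\|_{\rm op}\le C\sqrt n$, and $\|G_I\|_{\rm op}\le C(\sqrt d+\sqrt{|I|\log n})$ for every index set $I$;
- $|\sum_{i\in I}G_i|\le C\sqrt{|I|(d+\log n)}$ for every interval $I$.

The $F(M_k)$ are uniform order statistics. With high probability they lie in $[n^{-2},1-n^{-2}]$ and within $\omega$ of $k/n$. Moreover, $F(M_k)$ and $1-F(M_{n+1-k})$ are at most $2k/n$ for all $k\ge\log^2n$.

We also claim that, with high probability, for all $k$,

$$
\#\{i\ne k:|M_i-M_k|\le2\omega\}\le\rho^2\min(k,n+1-k).\tag{9}
$$

Consider $k\le(n+1)/2$. The other half is treated in the same way using $1-F$. By (2), $\log F$ is $C\log n$-Lipschitz on $[M_1,M_n]$. So each index counted in (9) satisfies

$$
|\log F(M_i)-\log F(M_k)|\le\xi:=C\omega\log n.
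$$

The successive spacings of $\log F(M_i)$ are $E_i/i$, with $E_i$ independent standard exponentials. With probability $1-O(\xi^{1/3})$, all spacings with $i\le\xi^{-1/3}$ exceed $\xi$. The count is then zero for $k\le\xi^{-1/3}$.

For larger $k$, put $l=\lceil\xi^{1/4}k\rceil\ge\xi^{-1/12}$. Except with probability $e^{-cl}$, the $l$ spacings on each side of $k$ sum to at least $l/(4k)>\xi$. The count is then at most $2\xi^{1/4}k\le\rho^2k$. A union bound proves (9).

**Step 2: few ranks change.** Call $i$ an outlier if $|G_i\cdot v|>\omega$. The set $I$ of outliers satisfies $|I|\omega^2\le C\sigma_0^2(d+|I|\log n)$. Hence $|I|\le b:=\lfloor C'\sigma_0d\rfloor$, and

$$
M_{k-b}-\omega\le W_{(k)}\le M_{k+b}+\omega,
$$

with out-of-range terms read as $\pm\infty$. This gives the first claim of (i). The last claim follows from $|Gv|\le C\sigma_0\sqrt n$ and the $L^2$ convergence of the empirical quantile function of $M$.

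Put $k_0=\lfloor b/\rho^2\rfloor$. Fix $k$ with $\bar k>k_0$, so that $b\le\rho^2\bar k$. Write

$$
t=W_{(k)},\qquad A_k=\{\pi(1),\dots,\pi(k)\},\qquad J=[M_{k-b}-2\omega,\ M_{k+b}+2\omega].
$$

The four sets $A_k$, $[k]=\{1,\dots,k\}$, $\{i:W_i\le t\}$ and $\{i:M_i\le t\}$ agree except at outliers and at indices with $M_i\in J$. By (9), there are at most $1+C\rho^2\bar k$ such exceptional indices. Since $|A_k\triangle[k]|$ is even,

$$
|A_k\triangle[k]|\le C\rho^2\bar k.\tag{10}
$$

If $\bar k>d/\rho$, the same count shows that $\min(F,1-F)\le C\bar k/n$ on $J$. The interval $J$ contains $[t-\omega,t+\omega]$, and $|v|\le\omega^2$. Hence (2) gives the bound on $\tau_k$ in (i).

**Step 3: one jump.** We show that, for $\bar k>k_0$,

$$
\Big|\sum_{i\in A_k}G_i-\sum_{i\le k}G_i+n\tau_kv\Big|\le\rho^{1/3}\sqrt{d\bar k}.\tag{11}
$$

This is trivial for $v=0$. If $\bar k\le d/\rho$, then $\tau_k=0$. In that case (10) and the bound on $G_I$ make the left side at most $C(\rho\sqrt{d\bar k}+\rho^2\bar k\sqrt{\log n})$, which suffices.

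Now let $\bar k>d/\rho$. For a unit vector $y\in\mathbb R^{d-1}$, consider

$$
\sum_i(G_i\cdot y)\big(\mathbf 1\{W_i\le t\}-\mathbf 1\{M_i\le t\}\big).
$$

For fixed $t,v,y$, Gaussian integration by parts shows that its expectation is $-np_{|v|}(t)\,v\cdot y$.

Truncate $G_i\cdot y$ at $\pm\log n$. By the bound on $G_I$, at most $Cd/\log^2n$ terms change, and the sum changes by at most $Cd$. The expectation changes by $o(1)$. The truncated variable equals

$$
\int_0^{\log n}\big(\mathbf 1\{G_i\cdot y>s\}-\mathbf 1\{G_i\cdot y<-s\}\big)\,ds.
$$

The truncated sum is therefore an integral of signed counts in intersections of three halfspaces, each containing only exceptional indices. Fact 3 is uniform in $t,v,y$. It bounds the deviation from the expectation by $C\log^2n\,(\rho\sqrt{d\bar k}+d)$.

Replacing $\{W_i\le t\}$ by $A_k$ removes at most $d$ tied points, since almost surely no hyperplane contains $d+1$ of the $U_i$. This costs at most $Cd\sqrt{\log n}$. Replacing $\{M_i\le t\}$ by $[k]$ changes an interval of at most $1+C\rho^2\bar k$ indices, which Step 1 controls. Since $d\le\sqrt\rho\sqrt{d\bar k}$, we obtain (11).

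**Step 4: summation.** We have $a^\pi=a_n\mathbf 1+\sum_k\delta_k\mathbf 1_{A_k}$. Define $x$ by replacing $A_k$ with $[k]$ whenever $\bar k>k_0$. Then $x-a$ is supported on indices among the $k_0$ lowest or highest of either ordering. Summation by parts and Cauchy–Schwarz give

$$
\sum_k\delta_k\sqrt{\bar k}\le C\sqrt{\log n}\,|a|.\tag{12}
$$

Combining (10), (11) and (12) proves (ii). ∎

From now on in this subsection, $d\to\infty$. Put $B=\lfloor\min(\sqrt d,\log n)\rfloor$. Let $T$ consist of the first and last $\lfloor n/B\rfloor$ indices.

**Lemma 4.** *On the event of Lemma 3, let $0<|v|\le\sigma_0$. Let $a$ be nonincreasing, with $|a|^2=n$ and $L_a(W)\ge0$. Then*

$$
\sum_k\delta_k\tau_k+\frac{L_a(W)}n\le\sqrt{\frac{\mathcal I}n}\;|a_{T^c}|+o(1).
$$

*Proof.* Let $l=\lceil n/\sqrt B\rceil$. By (6) and Lemma 3(i), the terms with $\bar k\le l$ contribute $o(1)$. The terms with $l\le k<n-l$ sum to $-\mathbb E\chi'(M)$, where

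$$
\chi(z)=a_{n-l}+\sum_{l\le k<n-l}\delta_k\,\Phi\big((W_{(k)}-z)/|v|\big).
$$

Let $a^\circ$ be $a$ clipped to $[a_{n-l},a_l]$. We have $|a_l|+|a_{n-l}|\le CB^{1/4}$. By Lemma 3(i), the $L^2$ distance from $\chi\circ Q$ to the profile of $a^\circ$ is at most $CB^{1/4}\sqrt\rho=o(1)$.

The coordinates in $T$ contribute $O(n/\sqrt B)$ to $|a^\circ|^2$. Each of the at most $2l$ clipped coordinates lies between its original value and $a_{\lceil n/2\rceil}=O(1)$. Hence

$$
\mathbb E\chi(M)^2\le|a_{T^c}|^2/n+o(1).
$$

The profile of $a-a^\circ$ has bounded norm and support of measure $o(1)$, so its inner product with $Q$ is $o(1)$. Therefore $\mathbb E[M\chi(M)]=L_a(W)/n+o(1)$. Now apply (7). ∎

**Lemma 5.** *With high probability, every $x\in\mathbb R^n$ that becomes nonincreasing after deleting at most $4k_0$ coordinates satisfies*

$$
|G^\top x|\ge(1-o(1))\sqrt d\,|x|-\sqrt{\log n}\,|x_T|.
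$$

*Proof.* By Fact 1, it suffices to show that, with high probability,

$$
-g\cdot x\le\sqrt{\log n}\,|x_T|+o(\sqrt d)
$$

for all such unit vectors $x$. Fix the deleted set $I$ and split the inner product into three parts.

- The part on $I$ is at most $|g_I|$, which has mean at most $2\sqrt{k_0}$.
- The part on $T\setminus I$ is at most $|x_T|\,|\Pi(-g_{T\setminus I})|$, where $\Pi$ projects onto nonincreasing vectors. By Fact 2, the second factor has mean at most $\sqrt{\log n}+1$.
- On $T^c\setminus I$, the vector $x$ is monotone. It is bounded there by $C\sqrt{B/n}$, because $k_0=o(n/B)$. By summation by parts and Doob's inequality, the supremum of this part has mean at most $C\sqrt B$.

The three random quantities are 1-Lipschitz in $g$. By concentration and a union bound over $I$, with high probability none exceeds its mean by more than $C\sqrt{k_0\log n}+d^{1/4}=o(\sqrt d)$. ∎

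We next construct nearly optimal weights. Let $w_0$ be a unit *pilot* vector, and let $m_1\le\dots\le m_n$ be its sorted margins. Consider continuous nonincreasing functions $\alpha$ on $[0,1]$ that are linear on each cell $[j/B,(j+1)/B]$ and constant on the first and last cells. Among them, maximize

$$
\widehat V(\alpha)=\sum_{j=1}^{B-2}\frac{\alpha(j/B)-\alpha((j+1)/B)}{B\,\big(m_{\lceil n(j+1)/B\rceil}-m_{\lceil nj/B\rceil}\big)}\tag{13}
$$

subject to $\sum_k\alpha(k/n)^2\le n$ and $\sum_k\alpha(k/n)m_k=0$. For a maximizer $\hat\alpha$, put $\hat a_k=\hat\alpha(k/n)$.

**Lemma 6.** *Fix $s_0>0$ and let $K=\lfloor n/\log^2n\rfloor$. With high probability, the following holds for every pilot with $\sigma(w_0)\le\sigma_0$. Let $u\in\mathcal C_K$ satisfy $|u|\le s_0\sqrt n$ and $|G^\top(\hat a+u)|\le2\sqrt{nd}$, with $u=0$ if $d>\log^2n$. Put $a_k=\hat a_k+u_k-k/n^2$. Then every maximizer $w$ of $L_a(Uw)$ on $\mathcal H$ satisfies*

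$$
n\sqrt{\mathcal I}\,\sigma(w)\le|G^\top(\hat a+u)|+o(\sqrt{nd}).\tag{14}
$$

*Proof.* **Step 1: the value of (13).** Put $q_j=Q(j/B)$. We have $q_{j+1}-q_j\ge c/B$. By (2), $Q$ is $CB$-Lipschitz on $[1/(2B),1-1/(2B)]$. Lemma 3(i) then shows that the denominators in (13) are $(1+o(1))B(q_{j+1}-q_j)$.

Take $\chi$ nearly optimal in (5), with $\mathbb E\chi(M)^2=1$. By truncating its argument, adding a constant and rescaling, we may assume that $\chi'$ has compact support. The piecewise linear interpolant of $\chi\circ Q$ becomes feasible after an $o(1)$ shift and a $1+o(1)$ rescaling.

Its objective value is $(1+o(1))\int(-\chi')\tilde p$, where $\tilde p$ is the average of $p$ on each $[q_j,q_{j+1}]$. This tends to $-\mathbb E\chi'(M)$. Hence $\widehat V(\hat\alpha)\ge\sqrt{\mathcal I}-o(1)$.

**Step 2: curvature.** Let $0<|v|\le\sigma_0$. The function $p_{|v|}\circ Q$ has uniformly bounded variation, and $\int|p_{|v|}-p|\le C|v|$. By Lemma 3(i) and Cauchy–Schwarz, for $1\le j\le B-2$,

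$$
\frac1n\sum_{j/B\le k/n<(j+1)/B}\tau_k=\int_{q_j}^{q_{j+1}}p^2+O(\rho)\ge\frac1{B^2(q_{j+1}-q_j)}-O(\rho).
$$

The total variation of $\hat\alpha$ is $O(\sqrt B)$, and $u$ only adds nonnegative jumps. So the jumps of $\hat a+u$ satisfy $\sum_k\delta_k\tau_k\ge\sqrt{\mathcal I}-o(1)$.

**Step 3: localization.** On the ball $|v|\le\sigma_0$, Lemma 3(i) gives $\sum_iW_i=n(\mu+o(1))$. It also gives $L_a(W)=o(n)$, because $\sum_k\hat a_km_k=0$ and $u$ has $o(n)$ nonzero coordinates.

Let $v$ maximize $L_a(W)/\sum_iW_i$ on this ball, with value $-s=o(1)$. Then $v$ maximizes the concave function $L_{a+s\mathbf 1}(W)$ there. So some supergradient $y$ satisfies $y\cdot v\ge0$.

This $y$ is a convex combination of vectors $G^\top(a+s\mathbf 1)^\pi$. We apply (8) to $\hat a+u$. Here $x=\hat a+u$, since $\hat a$ has no jumps at extreme ranks and $k_0=0$ when $d\le\log^2n$. The terms $s\mathbf 1$ and $-k/n^2$ contribute $o(\sqrt{nd})$. Thus, unless $v=0$,

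$$
y=G^\top(\hat a+u)-n\tau v+o(\sqrt{nd}),\qquad\tau\ge\sqrt{\mathcal I}-o(1).
$$

Since $y\cdot v\ge0$, the bound (14) holds with $|v|$ in place of $\sigma(w)$.

In particular, every maximizer on the ball is interior. After rescaling it is a local, hence global, maximizer on $\mathcal H$. The global maximizers form a convex set, and none has $\sigma(w)=\sigma_0$. So all of them arise from the ball. ∎

**Theorem 1.** *Let $d\to\infty$ with $d\le n^{1-\gamma}$. Then*

$$
n\,\mathcal I\,\sigma_n^2=(d-\log n)_++o_P(d).
$$

*The same holds if the infimum is restricted to $\lambda=0$ and strictly convex losses.*

*Proof.* **Lower bound.** Let $w\in\mathcal W_n$. Almost surely $w\ne0$, because $\phi'(0)\sum_iU_i\ne0$. Since $n\sigma_0^2\gg d$, we may assume that $w$ is a positive multiple of $\theta+v$ with $|v|\le\sigma_0$.

Optimality gives $\psi_i\in-\partial\phi(w\cdot U_i)$ and $\Lambda\ge0$ such that

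$$
U^\top\psi=\Lambda(\theta+v).
$$

Some margin is negative by Lemma 3(i), and its weight is at least $-\phi'(0)>0$. We may therefore rescale $\psi$ and $\Lambda$ so that $|\psi|^2=n$.

Breaking ties in $W$ by decreasing $\psi_i$, we have $\psi=a^\pi$ with $a$ nonincreasing. The optimality equation gives

$$
G^\top a^\pi=\Lambda v,\qquad L_a(W)=\Lambda(1+|v|^2)\ge\Lambda.
$$

Take $x$ from Lemma 3. Then $|x|=(1+o(1))\sqrt n$. Also $|a_{T^c}|\le|x_{T^c}|+o(\sqrt n)$, since $|a_k|\le C\sqrt B$ on $T^c$ and $k_0B=o(n)$. By (8) and Lemma 4,

$$
|G^\top x|\le\sqrt{n\mathcal I}\,|v|\,\big(|x_{T^c}|+o(\sqrt n)\big)+o(\sqrt{nd}).
$$

Lemma 5 and Cauchy–Schwarz now give

$$
\begin{aligned}
(1-o(1))\sqrt{nd}&\le\sqrt{\log n}\,|x_T|+\sqrt{n\mathcal I}\,|v|\,\big(|x_{T^c}|+o(\sqrt n)\big)\\
&\le(1+o(1))\sqrt n\,\sqrt{\log n+n\mathcal I|v|^2}.
\end{aligned}
$$

Hence $n\mathcal I|v|^2\ge d-\log n-o(d)$. The event on which this holds does not depend on $\phi$ or $\lambda$.

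**Upper bound.** Use the pilot $w_0=\theta$. Then $\hat a$ depends only on $\mathbf M$, so $|G^\top\hat a|\le(1+o_P(1))\sqrt{nd}$. If $d>\log^2n$, Lemma 6 with $u=0$ and Lemma 2 finish the proof.

Otherwise, fix $s_0$ and consider the compact convex set

$$
\mathcal Z=\{G^\top(\hat a+u):u\in\mathcal C_K,\ |u|\le s_0\sqrt n\}.
$$

Apply Fact 1 to $\min_{|y|=1}\max_{z\in\mathcal Z}y\cdot z$. In the auxiliary problem choose $u=s\sqrt n\,\Pi g/|\Pi g|$, where $0\le s\le s_0$ and $\Pi$ projects onto $\mathcal C_K$.

Since $|\hat a_k|\le C\sqrt B$ and $BK=o(n)$, we have $|\hat a+u|^2\le n(1+s^2+o(1))$. By Fact 2, the auxiliary value is at least

$$
-\sqrt n\,\Big(\sqrt{(1+s^2)d}-s\sqrt{\log n}+o_P(\sqrt d)\Big).
$$

A compact convex set whose support function is at least $-t$ in every unit direction contains a point of norm at most $t_+$. We apply this to $\mathcal Z$ and optimize over $s$.

If $\log n\le ds_0^2/(1+s_0^2)$, take $s^2=\log n/(d-\log n)$. Otherwise take $s=s_0$. This gives

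$$
\frac1n\min_{z\in\mathcal Z}|z|^2\le(d-\log n)_++\frac d{1+s_0^2}+o_P(d).
$$

Apply Lemmas 6 and 2 to the minimizing $u$. Since $s_0$ is arbitrary, the proof is complete. ∎

### C. Dimension Proportional to the Sample Size

When $d/n$ does not vanish, the estimation error changes the distribution of the margins. For $\sigma>0$, let $Q_\sigma$ be the quantile function of $M_\sigma=M+\sigma g$, and put $Q_0=Q$. Define

$$
D_\sigma(u)=\mathbb E[g\mid M_\sigma=Q_\sigma(u)],\qquad P_\sigma=Q_\sigma-\sigma D_\sigma,
$$

$$
\mathcal J(\sigma)=\sup\{\langle\alpha,D_\sigma\rangle^2:\ \alpha\text{ nonincreasing},\ \|\alpha\|\le1,\ \langle\alpha,P_\sigma\rangle=0\}.
$$

We record the properties that we need.

- The function $P_\sigma$ is the posterior mean of $M$ under Gaussian noise, so it is nondecreasing. Also $\int P_\sigma=\mu$ and $\int D_\sigma=0$.
- Differentiation gives $\partial_\sigma Q_\sigma=D_\sigma$. The family $D_\sigma$ is pointwise continuous and bounded in $L^4$, hence continuous in $L^2$. It follows that $\mathcal J$ is continuous, because its linear constraint can be restored by adding a small constant to $\alpha$.
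- If $\alpha=\chi\circ Q_\sigma$ is nonincreasing, then $\langle\alpha,D_\sigma\rangle=\mathbb E[g\chi(M_\sigma)]\le0$. Applying (5) to $z\mapsto\mathbb E\chi(z+\sigma g)$, first for bounded $\chi$, gives $\mathcal J(\sigma)\le\sigma^2\mathcal I$.
- The choice $\chi(z)\propto1-\mu z$ shows that $\mathcal J(\sigma)\to1$ as $\sigma\to\infty$.

Thus, for $\kappa\in(0,1)$, the equation $\mathcal J(\sigma)=\kappa$ has a smallest positive solution $\sigma_\kappa$.

Let $\mathcal W_n^0$ consist of the minimizers of (4), over all admissible $\phi$ and with $\lambda=0$, whose margins do not all lie in $\arg\min\phi$. This excludes, for example, the arbitrary solutions with zero hinge risk on a separable sample.

**Theorem 2.** *If $d/n\to\kappa\in(0,1)$, then $\inf_{w\in\mathcal W_n^0}\sigma(w)\to\sigma_\kappa$ in probability.*

*Proof.* For nonincreasing $\alpha$, put

$$
\ell_\alpha(s)=\langle\alpha,Q_s\rangle+s\sqrt\kappa\,\|\alpha\|.
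$$

The first term is the minimum of $\mathbb E[ZM_s]$ over random variables $Z$ distributed as $\alpha$. So it is concave in $s$. For a vector $\psi$, define $\ell_\psi$ using the profile of its decreasing rearrangement.

**Step 1: two uniform bounds.** For fixed $s>0$, the sorted profile of $\mathbf M+sg$ converges to $Q_s$ in $L^2$. Fact 1 therefore gives, with high probability,

$$
\psi\cdot\mathbf M+s|G^\top\psi|\ge n\ell_\psi(s)-o(n)\qquad\text{for all }|\psi|^2=n.\tag{15}
$$

Indeed, the auxiliary form of the left side is $\psi\cdot(\mathbf M+sg)+s\sqrt n|h|$.

For a fixed nonincreasing $a$ with $|a|^2=n$, Fact 1 also gives

$$
\mathbb P\Big(\max_{|v|=s}L_a(W)>t\Bigm|\mathbf M\Big)\le2\,\mathbb P\big(L_a(\mathbf M+sg)+s\sqrt n|h|\ge t\bigm|\mathbf M\big).
$$

Take $t=n(\ell_a(s)+\zeta)$ with $\zeta>0$ fixed. For $\mathbf M$ in an event of high probability not depending on $a$, Gaussian concentration makes the right side exponentially small in $n$.

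By Fact 2 and Sudakov's inequality, these vectors $a$ have a $\zeta\sqrt n$-net of size $e^{o(n)}$. Combine a union bound over this net and a grid of $s$ with $\|G\|_{\rm op}\le C\sqrt n$. With high probability,

$$
L_a(W)\le n\ell_a(|v|)+o(n)\qquad\text{for all nonincreasing }a\text{ with }|a|\le2\sqrt n\text{ and all }|v|\le2\sigma_\kappa.\tag{16}
$$

**Step 2: lower bound.** An element of $\mathcal W_n^0$ in the direction $\theta+v$ has nonzero weights $\psi=a^\pi$ with $U^\top\psi=0$. In particular $L_a(W)=0$. Normalize so that $|\psi|^2=n$.

Suppose that the lower bound fails. By a diagonal argument, there is a sequence of samples satisfying (16), and (15) for every rational $s>0$, along which $|v|\to\sigma<\sigma_\kappa$. We may assume that the profiles of $a$ converge weakly to a nonincreasing $\alpha$ with $\|\alpha\|\le1$.

By (15) and (16), the concave function $f(s)=\langle\alpha,Q_s\rangle+s\sqrt\kappa$ is nonpositive and vanishes at $\sigma$.

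If $\sigma>0$, then $f(\sigma)=f'(\sigma)=0$. These equations say that $\langle\alpha,D_\sigma\rangle=-\sqrt\kappa$ and $\langle\alpha,P_\sigma\rangle=0$. Hence $\mathcal J(\sigma)\ge\kappa$, contradicting the definition of $\sigma_\kappa$.

If $\sigma=0$, concavity gives $\langle\alpha,D_s\rangle\le-\sqrt\kappa$ for all $s>0$, while $\langle\alpha,P_s\rangle\to0$ as $s\to0$. After correcting $\alpha$ by a vanishing constant, this contradicts $\mathcal J(s)\le s^2\mathcal I$.

**Step 3: optimal weights.** Put $\sigma=\sigma_\kappa$, and let $\Pi$ project onto the nonincreasing functions in $L^2[0,1]$. The function

$$
\nu\mapsto\langle\Pi(\nu P_\sigma-D_\sigma),P_\sigma\rangle
$$

is continuous. It is nonpositive at 0, where the projection has mean zero. It is positive for large $\nu$, because $\Pi P_\sigma=\mu$. Choose a zero $\nu\ge0$ and put $\beta=\Pi(\nu P_\sigma-D_\sigma)$.

Every feasible $\alpha$ satisfies $-\langle\alpha,D_\sigma\rangle\le\langle\alpha,\beta\rangle$, with equality for positive multiples of $\beta$. Hence $\|\beta\|^2=\mathcal J(\sigma)=\kappa$. Set $\alpha=\beta/\sqrt\kappa$. Then $\int\alpha\ge0$ and $\ell_\alpha(\sigma)=\ell'_\alpha(\sigma)=0$.

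For $s\ne\sigma$, the pair $(M_\sigma,M_s)$ has a positive density. Since $\alpha$ is nonconstant, the coupling that is optimal at $\sigma$ is not optimal at $s$. Thus $\ell_\alpha(s)<0$ for $s\ne\sigma$.

The function $Q_\sigma+\sigma\beta$ is nondecreasing. To see this, recall that $\beta$ is the derivative of the least concave majorant of a primitive of $\nu P_\sigma-D_\sigma$. On the contact set, $Q_\sigma+\sigma\beta=(1+\sigma\nu)P_\sigma$. On the closure in $(0,1)$ of each complementary interval, $\beta$ is constant.

**Step 4: upper bound.** Choose strictly decreasing vectors $a$ whose profiles tend to $\alpha$. Let $\mathcal P$ be the convex hull of the rearrangements of $a$. By the minimax theorem,

$$
\max_{|v|\le\sigma}L_a(W)=\min_{\psi\in\mathcal P}\{\psi\cdot\mathbf M+\sigma|G^\top\psi|\}.
$$

Let $\tilde a$ be the rearrangement of $a$ ordered oppositely to $\mathbf M+\sigma g$. Using $|\psi|\ge\psi\cdot\tilde a/|a|$, the auxiliary value in Fact 1 is at least

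$$
L_a\big(\mathbf M+\sigma g+\sigma|h|\tilde a/|a|\big)=n\langle\alpha,Q_\sigma+\sigma\beta\rangle+o_P(n)=o_P(n).
$$

The first equality uses the monotonicity from Step 3. So, with high probability, some $|v|\le\sigma$ has $L_a(W)\ge-o(n)$.

By (16), every $|v|\le2\sigma$ with $L_a(W)\ge-o(n)$ has $|v|=\sigma+o(1)$. It also has $\sum_iW_i\ge n(\mu/2-o(1))$. For this, apply (16) to $a-c\mathbf 1$, and note that $\ell_{\alpha-c}\le-c\mu/2$ on $[0,2\sigma]$ for a small fixed $c>0$.

Now maximize $L_a(W)/\sum_iW_i$ over the set where $|v|\le2\sigma$ and $\sum_iW_i\ge\mu n/4$. The maximum is at least $-o(1)$. Hence every maximizer is interior and has $|v|=\sigma+o(1)$. As in Lemma 6, these are the directions of the maximizers of $L_a(Uw)$ on $\mathcal H$. Lemma 2 completes the proof. ∎

## IV. Applications

### A. Computing the Fastest Rate

In both examples, assume $(1+\gamma)\log n\le d\le n^{1-\gamma}$.

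*Example 1* (Logistic link). Let $\eta(z)=(1+e^{-bz})^{-1}$ with $b>0$. If $\mathbb E[M\chi(M)]=0$, integration by parts gives

$$
-\mathbb E\chi'(M)=b\,\mathbb E\big[\chi(M)(1-\eta(M))\big].
$$

The function $\chi=1-\eta$ is feasible in (5), so it is optimal by Cauchy–Schwarz. It corresponds to the logistic loss, and $\mathcal I=b^2\,\mathbb E[\eta(g)(1-\eta(g))]$. Theorem 1 and (3) give

$$
\inf_{w\in\mathcal W_n}R(w)-R^*=(1+o_P(1))\,\frac{b\,(d-\log n)}{4\sqrt{2\pi}\,\mathcal I\,n}.
$$

In particular, in this model the modified hinge loss $(1-z)_+^{1+\Delta}$ of [1] cannot beat the order $d/n$, however $\Delta$ is chosen.

*Example 2* (Random label flips). Let $\eta(z)=1-\varepsilon$ for $z>0$ and $\eta(z)=\varepsilon$ for $z<0$. For feasible $\chi$, integration by parts gives

$$
-\mathbb E\chi'(M)=2(1-2\varepsilon)\Phi'(0)\chi(0).
$$

Normalize $\chi(0)=1$, so that $\chi\ge1$ on the negative axis. The constraint in (5) and Chebyshev's association inequality give $\mathbb E[\chi(M)\mid M>0]\ge\varepsilon/(1-\varepsilon)$. Hence $\mathbb E\chi(M)^2\ge\varepsilon/(1-\varepsilon)$.

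Equality is approached when $\chi$ drops from 1 to about $\varepsilon/(1-\varepsilon)$ just to the right of 0. This is a shifted form of the leaky ReLU loss used for noisy halfspaces (see [15]). Thus

$$
\mathcal I=\frac{2(1-2\varepsilon)^2(1-\varepsilon)}{\pi\varepsilon}.
$$

Here $R(w)-R^*=(1-2\varepsilon)\angle(w,\theta)/\pi$, so

$$
\inf_{w\in\mathcal W_n}R(w)-R^*=(1+o_P(1))\sqrt{\frac{\varepsilon(d-\log n)}{2\pi(1-\varepsilon)n}}.\tag{17}
$$

The empirical 0-1 risk minimizer achieves $O_P(d\log n/n)$ [16]. No choice of convex margin loss closes this polynomial gap.

### B. Data-dependent Loss Modification

The upper bound in Theorem 1 uses $\theta$. The following method uses only the sample.

1. Take the pilot $w_0=\sum_iY_iX_i/|\sum_iY_iX_i|$.
2. Solve the convex program (13), and put $a_k=\hat a_k-k/n^2$.
3. Maximize $L_a(Uw)$ on $\mathcal H$, which is a linear program. Form the loss $\hat\phi$ from an extreme maximizer $\hat w$ and its weights, as in Lemma 2.

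**Theorem 3.** *Let $d\to\infty$ with $d\le n^{1-\gamma}$. The loss $\hat\phi$ is admissible, and its unique empirical minimizer $\hat w$ satisfies*

$$
n\,\mathcal I\,\sigma(\hat w)^2\le(1+o_P(1))\,d.
$$

*If also $d/\log n\to\infty$, then $\sigma(\hat w)/\sigma_n\to1$ in probability.*

*Proof.* The pilot has $\sigma(w_0)=O_P(\sqrt{d/n})$, which is at most $\sigma_0$ with high probability. The vector $\hat a$ lies in a fixed subspace of dimension at most $B=o(d)$. On that subspace, $G^\top$ has operator norm $(1+o_P(1))\sqrt d$. Apply Lemma 6 with $u=0$, and Lemma 2. The last assertion follows from Theorem 1. ∎

So for $d\gg\log n$, a method that knows neither $\eta$ nor $\theta$ matches the best convex loss in hindsight. Below the threshold, the restriction to convex losses costs nothing near the Bayes classifier.

**Theorem 4.** *Let $2\le d\le(1-\gamma)\log n$. With high probability, every $w\ne0$ with $\sigma(w)\le n^{-1/2+\gamma/5}$ is the unique minimizer of (4) for $\lambda=0$ and some strictly convex admissible loss.*

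*Proof.* Let $K=\lfloor n^{1-\gamma/2}\rfloor$. Since $\sqrt{\log K}-\sqrt d\to\infty$, Facts 1 and 2 show that, with high probability,

$$
\min_{|y|=1}\ \max_{u\in\mathcal C_K,\ |u|\le1}y\cdot G^\top u\ge2.
$$

Fix $|v|\le n^{-1/2+\gamma/5}$ and a sorting permutation $\pi$. In Lemma 3 we now have $k_0=0$. For $u\in\mathcal C_K$ with $|u|\le1$, Lemma 3 and (12) give

$$
|G^\top u^\pi-G^\top u|\le C\sqrt K\,(\log n)^{3/2}|v|+o(1)=o(1).
$$

So the compact convex set $\{G^\top u^\pi:u\in\mathcal C_K,\ |u|\le1\}$ has support function at least 1. It therefore contains the unit ball.

The vectors $G^\top(\pm\mathbf 1-W/n)$ have norm at most $C\sqrt{n\log n}$. Hence there are $u_\pm\in\mathcal C_K$ with $|u_\pm|\le C\sqrt{n\log n}$ such that

$$
\psi_\pm=\pm\mathbf 1-W/n+u_\pm^\pi\qquad\text{satisfy}\qquad G^\top\psi_\pm=0.
$$

Since $\max_i|W_i|\le C\sqrt{\log n}$ and each $u_\pm$ has at most $2K$ nonzero entries, $\psi_\pm\cdot W=\pm\mu n+o(n)$. Some convex combination $\psi$ of $\psi_+$ and $\psi_-$ therefore has $\psi\cdot W=0$ and $G^\top\psi=0$. Equivalently, $U^\top\psi=0$.

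These weights decrease strictly with the margin. By Lemma 3(i), examples with margin zero have ranks outside the support of $u_\pm$, so they share one weight. Lemma 2(i) now applies to every positive multiple of $\theta+v$. ∎

Given $w$, the conditions of Lemma 2(i) involve only the sample, so the loss can be found by linear programming. In Example 2, take $w$ to be the empirical 0-1 risk minimizer. It meets the hypothesis of Theorem 4 with high probability. Hence, for $d\le(1-\gamma)\log n$, a data-dependent convex loss achieves excess risk $O_P(d\log n/n)$. Together with (17), this shows that the best rate jumps from at most $n^{-1+o(1)}$ to $n^{-1/2+o(1)}$ as $d/\log n$ crosses 1.

## V. Conclusions and Future Work

For linear classification with Gaussian features, we determined the fastest convergence to the Bayes optimal classifier that any convex margin loss can provide. The convex information fixes the constant, and fitting the loss to the sample removes at most $\log n$ dimensions of error. We also gave data-dependent losses that are optimal for $\log n\ll d\le n^{1-\gamma}$, and others that reproduce any sufficiently accurate classifier below the threshold.

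Several problems remain. We expect the threshold to become $\frac12\log n$ for nonincreasing losses, since only one end of the ranking is then free. When $d$ is a constant multiple of $\log n$ above the threshold, we do not know the best constant for losses chosen without knowledge of $\theta$. Finally, for non-Gaussian features the loss also affects the bias of the minimizer, and a sharp answer would have to account for this.
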